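# Confirming a Doppler track in dense clutter: A lower bound for the Gaussian possibilistic Bernoulli filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The possibilistic Bernoulli filter (PBF) replaces the sums of the standard Bernoulli filter by maxima, in order to work with a detection probability known only as an interval. This paper bounds how quickly it can confirm a track. The setting is far-field (linear) Doppler measurement on an unbounded band, with Poisson clutter of large density $\lambda$. For a small false confirmation probability $\alpha$, the minimax number of scans is of order $\lambda^2\log(1/\alpha)$, and the standard filter attains it using only the lower end of the interval. A PBF with Gaussian possibility functions needs at least $\lambda^{10/3-o(1)}\log(1/\alpha)$ scans once $\alpha$ is below a fixed negative power of $\lambda$, and at least $\lambda^{4-o(1)}\log(1/\alpha)$ scans as $\alpha\to0$. Subject to a mild condition on the confirmation threshold, these bounds hold for every tuning with one receiver or two non-parallel receivers. With any number of receivers, they hold whenever the assumed ratio of process noise to measurement noise is bounded.

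**Keywords:** Track confirmation; Possibility functions; Dense clutter; Lower bounds.

## 1. Introduction

A tracker must decide whether a sequence of detections comes from a target or from clutter. The standard Bernoulli filter [2] does so by summing over all trajectories and data associations. Ristic, Houssineau and Arulampalam [1] derived its counterpart in possibility theory, the PBF, which maximises instead. They applied it to multi-static Doppler tracking, with the detection probability specified by an interval. Related filters appear in [3], and a Gaussian max-mixture implementation in [4]. The PBF has many adjustable parameters, and one might hope that a good choice of them recovers the performance of the standard filter.

The closest theoretical work concerns a random walk hidden in a planar lattice of Gaussian noise. Arias-Castro, Candès, Helgason and Zeitouni [5] proved that the Bayesian detection threshold for a walk of length $n$ is a signal amplitude of order $n^{-1/4}$. They showed that maximising over paths attains the minimax threshold on a tree, and gave evidence that it performs poorly on the lattice. Further detection thresholds are given in [6]. Inference of a hidden walk is studied by simulation and by methods of statistical physics in [7, 8]. We are not aware of an earlier proof, for a random walk in a Euclidean measurement space, that maximising loses a polynomial factor against summing.

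This paper proves such a loss for the far-field, wide-band version of the application in [1]. The main result, Theorem 1, applies to every rule that thresholds a quadratic score of the best single track. Under the conditions on tuning stated in the abstract, it shows that the PBF needs $\lambda^{4-o(1)}$ scans per unit of $\log(1/\alpha)$ as $\alpha\to0$. The optimum is of order $\lambda^2$. The loss occurs even if the target is never missed and all model parameters are known.

The proof converts a true confirmation into a false one. The best track contains few target measurements, and each can be exchanged for a neighbouring clutter point at a small cost. If the track wanders, straightening a few of its pieces pays for all the exchanges. If it does not, it stays in a corridor too narrow to carry much information about the target.

Several tools are borrowed. Straightening uses the shear invariance of Poisson points, as in [11]. The alternative between wandering and confinement is in the spirit of [12]. The multiscale count in Lemma 2 adapts a method of [13]; see also [14]. The $\lambda^2$ benchmark is the point-process analogue of the threshold in [5]. Its proof combines the second moment and strip statistic of [5], coarse graining as in [9], and the idea of a least favourable distribution [10].

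Sec. 2 describes the models and the two filters. Sec. 3 states and proves the lower bound, and Sec. 4 applies it to an interval-valued detection probability. Sec. 5 concludes. Supporting derivations are in Appendix A.

## 2. Background

### 2.1. Target and measurement models

The target follows the nearly constant velocity model of [1], with unit sampling interval. Its velocity $V_t\in\mathbb R^2$ is therefore a random walk with independent $\mathcal N(0,q\mathbf I)$ increments, $q>0$, started from an independent Gaussian $V_1$.

We make two idealisations. First, the transmitter and the $M$ receivers are distant, so the lines of sight are constant. The Doppler shift at receiver $i$ is then

$$Y_{t,i}=u_i^\intercal V_t+\sigma_i\xi_{t,i},\tag{1}$$

where $u_i\ne0$, $\sigma_i>0$, and the $\xi_{t,i}$ are independent standard Gaussian variables. Write $\varphi_i(z|v)$ for its density given $V_t=v$. Two receivers are *non-parallel* if their vectors $u_i$ are linearly independent.

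Second, the Doppler band is the whole real line. A pair $a=(t,i)$ is called a *slot*. The false detections in slot $a$ form a Poisson process $\mathbf C_a$ of density $\lambda$, independent of everything else.

Under $\mathbb P_p$, the reported set $\mathbf Z_a$ is $\mathbf C_a$ with $Y_a$ added independently with probability $p$. Thus $\mathbb P_0$ describes clutter alone, and $\mathbb P_1$ a target that is never missed. The *model parameters* are $M$, $q$, $u_i$, $\sigma_i$ and the law of $V_1$. They stay fixed as $\lambda$ grows.

### 2.2. The standard Bernoulli filter

Run the standard filter with detection probability $p$, and without births or deaths. Its posterior odds of presence, divided by the prior odds, equal the likelihood ratio of $\mathbb P_p$ to $\mathbb P_0$:

$$\Lambda_n=\mathbb E_V\prod_{t=1}^n\prod_{i=1}^M\Big(1-p+\frac p\lambda\sum_{z\in\mathbf Z_{t,i}}\varphi_i(z|V_t)\Big).\tag{2}$$

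### 2.3. The possibilistic Bernoulli filter

The PBF propagates possibilities $q_t^0$ and $q_t^1$ of absence and presence, and a possibility function $\pi_t$ of the state $\mathbf x$. The state consists of a position and a velocity $v$. Put $o_t=q_t^1\pi_t/q_t^0$ and $O_t=\sup o_t=q_t^1/q_t^0$. The prediction and Bayes update of [1] give

$$\begin{aligned}
o_t(\mathbf x)={}&\frac{\max\{\tau_{01}\pi_{\rm b}(\mathbf x),\ \tau_{11}\sup_{\mathbf x'}\rho(\mathbf x|\mathbf x')\,o_{t-1}(\mathbf x')\}}{\max\{\tau_{00},\ \tau_{10}O_{t-1}\}}\\
&\times\prod_{i=1}^M\max\Big\{d_i^0,\ d_i^1\kappa_i\max_{z\in\mathbf Z_{t,i}}e^{-(z-u_i^\intercal v)^2/(2\hat\sigma_i^2)}\Big\}.
\end{aligned}\tag{3}$$

Here $\tau$ is the transitional possibility matrix, and $d_i^0,d_i^1$ are the possibilities of non-detection and detection. The transition $\rho$ is the Gaussian possibility function of the nearly constant velocity model, with noise intensity $\hat q$. The birth function $\pi_{\rm b}$ and the initial function $\pi_0$ are also Gaussian. The values $\hat q,\hat\sigma_i>0$ need not be the true ones.

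For the Poisson clutter model of [1], the factor $\kappa_i$ is the observed number of measurements divided by the assumed mean number. In the wide-band limit it becomes a constant, which we allow to take any positive value.

A track is confirmed at the first scan with $O_t\ge\vartheta$. We assume

$$O_0<\vartheta,\qquad \tau_{00}>0,\qquad \vartheta\,\tau_{10}\le\tau_{00}.\tag{4}$$

The last condition says that target death has no effect before confirmation. The values in [1] are initial odds $1$, $\vartheta=2$, $\tau_{00}=1$ and $\tau_{10}=0.01$. A *tuning* is any choice of the filter parameters satisfying (4). It may depend on $\lambda$, on the time horizon and on the required error probability.

*Remark.* The closed-form multi-sensor update printed in [1] evaluates the supremum of a product over receivers as a product of suprema. The two agree for $M=1$, but not in general, because different receivers can favour different states. We study (3), which follows from the defining Bayes rule of [1].

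## 3. Formulation of the lower bound

### 3.1. Best-track rules

Fix a horizon of $n$ scans. A *track* consists of:

- a first and a last scan, $1\le j\le k\le n$;
- a set $I$ of slots in the scans $j,\dots,k$, with a real number $z_a$ for each $a\in I$;
- velocities $v_j,\dots,v_k\in\mathbb R^2$.

The data *support* the track if $z_a\in\mathbf Z_a$ for all $a\in I$. Its *cost* is

$$\psi_{j,k,I}(v_j)+\sum_{t=j+1}^k|v_t-v_{t-1}|^2+\sum_{(t,i)\in I}\omega_i\,(z_{t,i}-u_i^\intercal v_t)^2,\tag{5}$$

where $\omega_i>0$. Each function $\psi_{j,k,I}$ is either identically $+\infty$, or is continuous and tends to $+\infty$ at infinity. A *best-track rule* confirms if the data support a track of cost at most zero.

Confirmation by the PBF within $n$ scans is a best-track rule with $\omega_i=\hat q/\hat\sigma_i^2$ (see Appendix A.1). Thresholding the largest classical track score [16], with Gaussian birth and no gating, is another. Indeed, a Gaussian integral over the trajectory equals the maximum of the integrand times a factor depending only on $(j,k,I)$.

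The lower bound depends on the rule through one number:

$$\Gamma=\max\Big\{1,\ \max_i\min_{w\in\mathbb R^2}\Big[2|w|^2+\sum_{l=1}^M\omega_l(\delta_{il}-u_l^\intercal w)^2\Big]\Big\},\tag{6}$$

where $\delta_{il}$ is the Kronecker delta. Taking $w=0$ gives $\Gamma\le\max\{1,\omega_1,\dots,\omega_M\}$. If the $u_i$ are linearly independent, we can solve $u_l^\intercal w=\delta_{il}$, so $\Gamma$ is bounded independently of the rule.

**Theorem 1.** *Let $C_M=24M+49$ and $\eta>0$. In the model of Sec. 2.1 there is $\lambda_0$, depending only on $\eta$ and the model parameters, such that the following holds for all $\lambda\ge\lambda_0$ and $n\ge1$. If a best-track rule with horizon $n$ confirms with probability at least $1/2$ under $\mathbb P_1$, then its confirmation probability $\alpha$ under $\mathbb P_0$ satisfies*

$$\log\frac1\alpha\le C_M\log\lambda+\Gamma\lambda^\eta\Big(\frac{n^{3/4}}{\lambda^{5/2}}+\frac n{\lambda^4}\Big).\tag{7}$$

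For $n<\lambda^2$, inequality (A.4) bounds $\alpha$ below by a positive constant, and (7) follows. In the rest of this section, $n\ge\lambda^2$ and we work under $\mathbb P_1$. All statements are for sufficiently large $\lambda$, uniformly in $n$ and in the rule.

Fix an integer $J>\max\{1,6/\eta\}$ and set

$$b=\lceil\lambda^{1/J}\rceil,\qquad \ell=b^{2J-1},\qquad L=b^{6J},\qquad D=\lambda/b,\qquad y=n\lambda^{-6}.$$

Then $\lambda^2/b\le\ell\le4\lambda^2/b$ and $\lambda^6\le L\le(2\lambda)^6$. Every fixed power of $\log\lambda$ is $o(\sqrt b)$.

### 3.2. Measurement model and the number of hits

Suppose that the rule confirms. The set of tracks with non-positive cost is bounded, so only finitely many supported choices of $(j,k,I,z)$ achieve such a cost. Select the choice whose minimum cost over $v$ is least, breaking ties lexicographically. Together with a minimising $v$, it forms the *selected track*.

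A *hit* is a slot $a\in I$ of this track with $z_a=Y_a$. Let $H$ be the set of hits. By minimality, at a hit $a=(t,i)$ no clutter point is closer to $u_i^\intercal v_t$ than $Y_a$ is. Hence

$$u_i^\intercal v_t\ \text{ and }\ Y_a\ \text{ lie in the same gap of }\ \mathbf C_a\qquad(a\in H).\tag{8}$$

A *$b$-adic interval* is a set of scans $\{rb^h+1,\dots,(r+1)b^h\}$. Its *children* are its $b$ subintervals of this form with length $b^{h-1}$. The $b$-adic intervals of lengths $\ell$ and $L$ are called *blocks* and *epochs*, respectively. Let $m$ be the number of blocks that contain a hit.

**Lemma 1.** *With probability at least $19/20$, either the rule does not confirm or*

$$|H|\le3m\log\lambda+2Mn\lambda^{-4}+6.\tag{9}$$

To bound $m$, we use the roughness of the target's Doppler history. An epoch is *good* if it has the following two properties, and *bad* otherwise.

- **(G1)** In each of its slots, the gap of $\mathbf C_a$ containing $Y_a$ has length at most $b/\lambda$.
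- **(G2)** Take any receiver $i$, any $b$-adic interval of the epoch with length $b^{h+1}>\ell$, and any real interval of length $b^{h/2}\log\lambda$. Then $Y_{t,i}$ enters the real interval during at most $\sqrt b\,\log^3\lambda$ of the children.

A *$\gamma$-kink* of a track is an interval $(s,t]$, with $j\le s<t\le k$, such that

$$\|v_t-v_s\|_\infty\ge\gamma\sqrt{t-s}.$$

Let $\nu$ be the largest number of disjoint $b^{-1/2}$-kinks of the selected track.

**Lemma 2.** *(a) Each epoch is bad with probability at most $\lambda^{-5}$.*

*(b) At most $b^{3/2}\lambda^{-1}\sqrt{n(\nu+1+y)}$ blocks in good epochs contain a hit.*

Both lemmas are proved in Appendix A.3.

### 3.3. Dynamic model and the modification of a track

A *$\gamma$-shear of order $r$* is a sequence $\beta_1=0,\beta_2,\dots,\beta_n$ in $\mathbb R^2$, specified by $r$ disjoint intervals of scans and a signed coordinate unit vector for each. On an interval $(s,t]$ with vector $e$, every increment of $\beta$ equals $\gamma e/\sqrt{t-s}$. All other increments are zero.

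Applying the shear means subtracting $\beta_t$ from $v_t$, and $u_i^\intercal\beta_t$ from every measurement in slot $(t,i)$. A deterministic shear preserves the law of the clutter.

**Lemma 3.** *(a) If a track has $r$ disjoint $\gamma$-kinks, some $\gamma$-shear of order $r$ lowers its cost by at least $r\gamma^2$.*

*(b) Let $A\subseteq I$ contain no slot of scan $j$. Suppose that each $z_a$, $a\in A$, lies in a given interval of length at most $\varepsilon$. Then each of these $z_a$ can be moved to an endpoint of its interval, and $v$ adjusted, so that the cost rises by at most $\Gamma\varepsilon^2|A|$.*

*Proof.* (a) For each kink choose $e$ with $e^\intercal(v_t-v_s)\ge\gamma\sqrt{t-s}$. The resulting shear has $\beta_j=0$, so it changes only the middle term of (5). Each kink changes that term by

$$-2\gamma\,\frac{e^\intercal(v_t-v_s)}{\sqrt{t-s}}+\gamma^2\le-\gamma^2.$$

(b) Take independent random displacements $\zeta_a$ of mean zero such that $z_a+\zeta_a$ is an endpoint. Let $w_i$ attain the minimum in (6). For each $a=(t,i)\in A$, add $\zeta_a$ to $z_a$ and $\zeta_aw_i$ to $v_t$.

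Since $v_j$ is unchanged, the cost is a quadratic polynomial in the $\zeta_a$. Its linear and mixed terms have mean zero, and the coefficient of $\zeta_a^2$ is at most $\Gamma$. The mean increase is thus at most $\Gamma\varepsilon^2|A|$, and some outcome does no worse. ∎

A *scenario* consists of a shear, a set $E$ of scans, and a window $W_a$ for every slot. In the scans of $E$ the window is $\mathbb R$. Elsewhere it is empty or an interval of length $D\log\lambda$. The scenario *succeeds* if the rule confirms after we delete each $Y_a\notin W_a$ and then shear the data. No clutter point is deleted.

**Lemma 4.** *A deterministic scenario succeeds with probability at most*

$$\big(\alpha\,2^{M|E|+1}e^{Mn\lambda^{-4}}\big)^{1/2}.$$

The proof is in Appendix A.2.

### 3.4. Proof of Theorem 1

We construct a small deterministic family of scenarios such that, with probability at least $1/3$, one of them succeeds.

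Let $\Omega$ be the event on which:

- the rule confirms and (9) holds;
- at most $n\lambda^{-4}$ of the first $n$ scans lie in bad epochs;
- $|Y_{1,i}|+\sum_{t=2}^n|Y_{t,i}-Y_{t-1,i}|\le\lambda n$ for every $i$.

Lemmas 1 and 2(a) and Markov's inequality give $\mathbb P_1(\Omega)\ge1/2-1/20-O(1/\lambda)\ge1/3$.

Fix an outcome in $\Omega$, and write $S=\lambda^{-1}\sqrt{n(\nu+1+y)}$. Then $S\ge\max\{1,n\lambda^{-4}\}$, so Lemma 2(b) gives $m\le(b^{3/2}+1)S$. We also have $m\le2n/\ell\le2bn/\lambda^2$. By (9), it follows that $|H|\le b^2\min\{S,n/\lambda^2\}$. The price of exchanging hits for clutter points will be at most

$$\Delta:=\Gamma(b/\lambda)^2|H|\le\Gamma b^4\min\Big\{\sqrt{y(\nu+1+y)},\ n\lambda^{-4}\Big\}.\tag{10}$$

Define the deterministic integer

$$B=\Big\lceil\Gamma b^6\big(n^{3/4}\lambda^{-5/2}+n\lambda^{-4}\big)\Big\rceil.\tag{11}$$

Let $E$ consist of scan $j$ and those of the first $n$ scans that lie in bad epochs. Then $|E|\le2B$.

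Suppose that a shear lowers the cost of the selected track by at least $\Delta$. By (G1) and Lemma 3(b), we can then move all hits outside $E$ to sheared clutter points while keeping the cost non-positive. Therefore the scenario with this shear, and with empty windows outside $E$, succeeds.

Put $t_0=j$. Let $t_{h+1}$ be the first scan $t\in(t_h,k]$ with $\|v_t-v_{t_h}\|_\infty>D$, if there is one. There are three cases.

**Case 1: $\nu\ge b\Delta$.** Apply Lemma 3(a) to $\min\{\nu,B\}$ kinks, with $\gamma=b^{-1/2}$. Equations (10) and (11) give $B\ge b\Delta$. The cost therefore falls by at least $\Delta$, and a scenario succeeds.

**Case 2: $\nu<b\Delta$ and $t_{2B}$ exists.** By (10), $\Delta^2\le\Gamma^2b^8y(b\Delta+1+y)$. Solving this inequality and using (11),

$$\Delta\le\Gamma^2b^9y+\Gamma b^4\sqrt{y+y^2}\le\Gamma^2b^{10}(y+\sqrt y)\le B^2D^2/n.$$

At least $B$ of the $2B$ intervals $(t_h,t_{h+1}]$, $0\le h<2B$, have length at most $n/B$. They are $\gamma$-kinks for $\gamma=D\sqrt{B/n}$. By Lemma 3(a), a $\gamma$-shear of order $B$ lowers the cost by at least $B^2D^2/n\ge\Delta$. Again a scenario succeeds.

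**Case 3: $\nu<b\Delta$ and $t_{2B}$ does not exist.** The times $t_h$ are the starting points of at most $2B$ pieces that partition $[j,k]$. By (8) and (G1), within one piece the measurements at the hits of receiver $i$ outside $E$ differ by at most $2\|u_i\|_1D+2$. They all lie in the window of length $D\log\lambda$ centred at the integer part of the first of them.

Use these centres. Start each receiver's centre at zero, and leave it unchanged on pieces without such hits and after scan $k$. With the zero shear, the selected track loses none of its measurements, so the scenario succeeds. By the definition of $\Omega$, each receiver's centre makes at most $2B$ integer jumps, of total size at most $\lambda n+2B$.

**Counting the scenarios.** In Cases 1 and 2, the value of $\gamma$ is deterministic. The scenario is determined by $E$ and by at most $B$ intervals with their directions, numbered $1$ to $4$. In Case 3 it is determined by $E$, at most $2B$ jump times and at most $2MB$ jump sizes.

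Store each ordered list of times by its differences, and pad with zeros. In each case this gives an integer vector of dimension $d=(2M+4)B$. Since $B\ge n\lambda^{-4}$, the sum of its absolute entries is at most $(M+2)(\lambda n+2B)\le d\lambda^5$. For any $s>0$,

$$\#\{c\in\mathbb Z^d:\|c\|_1\le ds\}\le2^d\binom{\lfloor ds\rfloor+d}{d}\le\big(2e(1+s)\big)^d.\tag{12}$$

All the scenarios above thus belong to a deterministic family of size at most $3\lambda^{6d}$. Lemma 4 and the union bound give

$$\frac13\le3\lambda^{(12M+24)B}\big(\alpha\,2^{2MB+1}e^{MB}\big)^{1/2}.$$

Hence $\log(1/\alpha)\le C_MB\log\lambda$. Since $J>6/\eta$, we have $C_Mb^6\log\lambda\le\lambda^\eta$, and (11) yields (7). ∎

## 4. Application: confirmation with an interval-valued detection probability

### 4.1. Problem description

As in the numerical study of [1], the detection probability is known to lie in $[p,1]$, for a fixed $p>0$. To formalise this, let $U_a$ be independent uniform variables on $[0,1]$, independent of the target measurements, the trajectory and the clutter. The measurement $Y_a$ is reported when $U_a\le P_a$. The detection process is *admissible* if the $P_a$ are random variables with values in $[p,1]$. They may depend on time, receiver and trajectory in any way.

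A rule with horizon $n$ is *$\alpha$-reliable* if it confirms with probability at most $\alpha$ under $\mathbb P_0$, and with probability at least $1/2$ under every admissible detection process. Let $N^*(\alpha)$ be the least horizon for which some rule, of any form, is $\alpha$-reliable.

### 4.2. Performance of the standard filter

**Proposition 1.** *Consider the model of Sec. 2.1.*

*(a) Among all rules with horizon $n$ and false confirmation probability at most $\alpha$, a threshold on $\Lambda_n$, randomised at equality, maximises the worst-case confirmation probability over admissible detection processes.*

*(b) There are $c_1,c_2>0$, depending only on $p$ and the model parameters, such that for large $\lambda$ and all $0<\alpha\le1/64$,*

$$c_1\lambda^2\log(1/\alpha)\le N^*(\alpha)\le c_2\lambda^2\log(1/\alpha).\tag{13}$$

*The upper bound is attained by confirming as soon as $\Lambda_t\ge1/\alpha$.*

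The proof is in Appendix A.4. For confirmation in this model, the standard filter therefore needs no knowledge of the detection probability beyond the lower end of the interval.

### 4.3. Performance of the PBF

**Theorem 2.** *Consider the model of Sec. 2.1 and the PBF (3)–(4). Assume one of the following:*

1. *there is one receiver, or there are two non-parallel receivers, and the tuning is arbitrary;*
2. *$M$ is arbitrary, and the tuning satisfies $\hat q/\hat\sigma_i^2\le\Gamma_0$ for all $i$, where $\Gamma_0$ is fixed.*

*For every $\eta>0$, all sufficiently large $\lambda$ and all $0<\alpha\le\lambda^{-2C_M}$, an $\alpha$-reliable PBF has horizon*

$$n\ge\lambda^{-\eta}\min\Big\{\lambda^{10/3}\log^{4/3}\frac1\alpha,\ \ \lambda^4\log\frac1\alpha\Big\}.\tag{14}$$

*How large $\lambda$ must be does not depend on $\alpha$ or on the tuning.*

*Proof.* Under either assumption, $\Gamma$ is bounded by a constant. The detection process $P_a\equiv1$ is admissible, so Theorem 1 applies. Use it with $\eta/2$ in place of $\eta$. Since $C_M\log\lambda\le\frac12\log(1/\alpha)$,

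$$\max\{n^{3/4}\lambda^{-5/2},\ n\lambda^{-4}\}\ge\frac{\log(1/\alpha)}{4\Gamma\lambda^{\eta/2}}.$$

Solving for $n$ gives (14) for large $\lambda$. ∎

By (13) and (14), the PBF is slower than the standard filter by a factor of at least $\lambda^{4/3-o(1)}$ throughout this range of $\alpha$. The factor is at least $\lambda^{2-o(1)}$ when $\log(1/\alpha)\ge\lambda^2$.

The second assumption includes the true noise parameters, for five receivers as in [1] or for any other number. Knowing the detection probability exactly does not help the PBF. Adding measurements cannot undo its confirmation, so success under any one detection process implies success under $\mathbb P_1$.

## 5. Summary

In the far-field, wide-band Doppler model, the standard Bernoulli filter run at the lower end of the detection interval is minimax for track confirmation. It needs of order $\lambda^2\log(1/\alpha)$ scans. For the tunings covered by Theorem 2, the Gaussian PBF needs at least $\lambda^{4-o(1)}\log(1/\alpha)$ scans as $\alpha\to0$. The bound concerns the exact recursion, so it is not an effect of particle approximation or pruning.

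The results are asymptotic in the clutter density and do not describe the light-clutter simulation of [1]. We have proved no upper bound for the PBF, and the exponent $4$ need not be sharp. Other open cases are the nonlinear Doppler geometry, non-Gaussian possibility functions, and unrestricted tuning when the vectors $u_i$ are linearly dependent.

## Appendix A. Derivations

### A.1. Reduction of the PBF to a best-track rule

Up to the first confirmation, $O_{t-1}<\vartheta$, so by (4) the denominator in (3) equals $\tau_{00}$. Replacing it by $\tau_{00}$ at all times leaves the confirmation time unchanged.

Expand the resulting recursion. Then $O_k$ is a supremum over $j$, $I$, supported $z$, and states $\mathbf x_j,\dots,\mathbf x_k$. The quantity maximised is the product of:

- a constant depending on $(j,k,I)$;
- a starting function of $\mathbf x_j$;
- the transitions $\rho(\mathbf x_t|\mathbf x_{t-1})$, $j<t\le k$;
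- the Gaussian measurement factors for the slots in $I$.

For $j>1$ the starting function is $\tau_{01}\pi_{\rm b}$. For $j=1$ it is the maximum of this function and a multiple of the predicted initial Gaussian.

Maximising a Gaussian possibility function over some coordinates gives the Gaussian possibility function with the marginal mean and covariance. Maximise over the positions at scans $k,k-1,\dots,j$, in that order. Each transition becomes $\exp(-|v_t-v_{t-1}|^2/(2\hat q))$. The starting function becomes a maximum of at most two multiples of Gaussians in $v_j$.

Consequently $2\hat q\log(\vartheta/\text{product})$ has the form (5), with $\omega_i=\hat q/\hat\sigma_i^2$. Its infimum over supported tracks is attained when finite, because sublevel sets are compact and the data are locally finite. Thus the PBF confirms by scan $n$ exactly when a supported track has non-positive cost.

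### A.2. Basic estimates and proof of Lemma 4

Identify slot $(t,i)$ with the integer $(t-1)M+i$. For $A=\{a_1<\dots<a_r\}\subseteq\{1,\dots,Mn\}$, define the spacings $g_h=a_h-a_{h-1}$, with $a_0=0$. Let $f_A$ be the joint density of $(Y_a)_{a\in A}$, with $f_\emptyset=1$. There is a constant $K$, depending only on the model parameters, such that

$$\sup f_A\le\prod_{h=1}^rKg_h^{-1/2}.\tag{A.1}$$

To see this, write $a_h=(t,i)$, and let $t'$ be the scan of $a_{h-1}$, with $t'=1$ if $h=1$. Condition on $V_1,\dots,V_{t'}$ and on $Y_{a_1},\dots,Y_{a_{h-1}}$. Then $Y_{a_h}$ is Gaussian with variance $\sigma_i^2+(t-t')q|u_i|^2$. This is at least a constant times $g_h$, because $g_h\le M(t-t'+1)$.

We sum over $A$ by the following observation. For $w\ge0$ and $\theta>0$,

$$\sum_{g\ge1}w(g)e^{-\theta g}\le\frac12\quad\Longrightarrow\quad\sum_A\prod_hw(g_h)\le2e^{\theta Mn}.\tag{A.2}$$

Indeed, $1\le e^{\theta Mn}\prod_he^{-\theta g_h}$, so the sets of size $r$ contribute at most $e^{\theta Mn}2^{-r}$. We also use

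$$\sum_{g\ge1}g^{-1/2}e^{-\theta g}\le\sqrt{\pi/\theta},\qquad\sum_{g\ge1}g^{-1}e^{-\theta g}=-\log(1-e^{-\theta}).$$

Finally, we need the Mecke equation [15, Ch. 4]. For a non-negative measurable function $F$,

$$\mathbb E\sum_{\mathbf z\in\prod_{a\in A}\mathbf C_a}F(\mathbf z,\mathbf C)=\lambda^{|A|}\int_{\mathbb R^A}\mathbb E\,F(\mathbf z,\mathbf C+\mathbf z)\,d\mathbf z,$$

where $\mathbf C+\mathbf z$ is the clutter with $z_a$ added to slot $a$ for each $a\in A$.

Fix windows $W_a$ and delete each $Y_a\notin W_a$. By the Mecke equation, the likelihood ratio of slot $a=(t,i)$ against clutter, given $V$, is

$$1+\frac1\lambda\sum_{z\in\mathbf Z_a\cap W_a}\varphi_i(z|V_t)-\int_{W_a}\varphi_i(z|V_t)\,dz.$$

Let $V'$ be an independent copy of $V$. By the covariance formula for Poisson sums, the full likelihood ratio has second moment under $\mathbb P_0$ equal to

$$\chi=\mathbb E\prod_{a=(t,i)}\Big(1+\frac1\lambda\int_{W_a}\varphi_i(z|V_t)\varphi_i(z|V_t')\,dz\Big)=\sum_A\lambda^{-|A|}\int_{\prod_{a\in A}W_a}f_A^2.\tag{A.3}$$

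By the Cauchy–Schwarz inequality, a rule with false confirmation probability $\alpha$ confirms on these data with probability at most $\sqrt{\alpha\chi}$.

Take first $W_a=\mathbb R$ for all $a$, and note that $\int f_A^2\le\sup f_A$. Apply (A.2) with $w(g)=K/(\lambda\sqrt g)$ and $\theta=4\pi K^2/\lambda^2$. It follows that any rule confirming with probability at least $1/2$ under $\mathbb P_1$ has

$$\alpha\ge\tfrac18\exp(-4\pi K^2Mn/\lambda^2).\tag{A.4}$$

*Proof of Lemma 4.* The rule applied to deterministically sheared data still has false confirmation probability $\alpha$. It therefore suffices to bound $\chi$.

In the product in (A.3), each factor from a scan in $E$ is at most $2$. Expand the remaining factors. By (A.1), the term indexed by $A$ is at most

$$\Big(\frac{D\log\lambda}{\lambda}\Big)^{|A|}(\sup f_A)^2\le\prod_h\frac{K^2\log\lambda}{b\,g_h}.$$

With $\theta=\lambda^{-4}$, the sum in the hypothesis of (A.2) is at most $5K^2b^{-1}\log^2\lambda\le1/2$. Hence $\chi\le2^{M|E|+1}e^{Mn\lambda^{-4}}$. ∎

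### A.3. Proofs of the lemmas in Sec. 3.2

*Proof of Lemma 1.* Fix $A$. Let $F(\mathbf z,\mathbf Z)$ be the indicator that the rule confirms on $\mathbf Z$ and that its selected track uses $z_a$ in every slot $a\in A$.

Deleting unused measurements does not change the selected $(j,k,I,z)$. Hence confirmation with $H=A$ implies $F(Y_A,\mathbf C+Y_A)=1$, where $Y_A=(Y_a)_{a\in A}$. For given data, at most one $\mathbf z$ has $F=1$. The Mecke equation therefore gives

$$\mathbb P_1(\text{confirm},\,H=A)\le\sup f_A\int\mathbb E\,F(\mathbf z,\mathbf C+\mathbf z)\,d\mathbf z\le\prod_h\frac K{\lambda\sqrt{g_h}}.$$

Each spacing larger than $M\ell$ ends in a block containing no earlier element of $A$. When $H=A$, there are thus at most $m$ such spacings. Put

$$w(g)=\frac{2K}{\lambda\sqrt g}\ \ (g\le M\ell),\qquad w(g)=\frac{2K}{\lambda^3\sqrt g}\ \ (g>M\ell).$$

For $\theta=\lambda^{-4}$,

$$\sum_gw(g)e^{-\theta g}\le\frac{2K}\lambda\big(2\sqrt{M\ell}+\sqrt\pi\big)\le\frac12.$$

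By (A.2),

$$\mathbb E_1\big[2^{|H|}\lambda^{-2m};\ \text{confirm}\big]\le\sum_A\prod_hw(g_h)\le2e^{Mn\lambda^{-4}}.$$

By Markov's inequality, confirmation with $2^{|H|}\lambda^{-2m}>40e^{Mn\lambda^{-4}}$ has probability at most $1/20$. Taking logarithms gives (9). ∎

*Proof of Lemma 2(a).* The length of the gap containing $Y_a$ is a sum of two independent exponential variables of rate $\lambda$. It exceeds $b/\lambda$ with probability $(1+b)e^{-b}$.

For (G2), fix a receiver $i$ and a $b$-adic interval of length $b^{h+1}$. Let $s_1,\dots,s_b$ be the first scans of its children, and put $X_r=b^{-h/2}u_i^\intercal V_{s_r}$. This is a Gaussian random walk with step variance $q|u_i|^2$. Outside an event of probability at most $2Le^{-c\log^2\lambda}$, with $c>0$ constant,

$$|b^{-h/2}Y_{t,i}-X_r|\le\log\lambda\qquad\text{for every }r\text{ and every scan }t\text{ in child }r.$$

In that case, the children during which $Y_{t,i}$ enters any one real interval of length $b^{h/2}\log\lambda$ have values $X_r$ within $3\log\lambda$ of each other. Considering the first such child, it suffices to bound, for each fixed $r_0$,

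$$G=\#\{r\in[r_0,b]:|X_r-X_{r_0}|\le3\log\lambda\}.$$

The density of the walk after $r$ steps is $O(r^{-1/2})$. From any starting point, its expected number of visits in $b$ steps to a fixed interval of length $6\log\lambda$ is thus at most some $\mu=O(\sqrt b\log\lambda)$. Markov's inequality and the strong Markov property give $\mathbb P(G\ge r\lceil2\mu\rceil)\le2^{-r}$ for all integers $r\ge1$. Hence $G>\sqrt b\log^3\lambda$ has probability at most $e^{-c'\log^2\lambda}$, for a constant $c'>0$.

An epoch involves only polynomially many, in $\lambda$, choices of slot, interval and $r_0$. A union bound completes the proof. ∎

*Proof of Lemma 2(b).* Here a kink means a $b^{-1/2}$-kink. Scan $[j,k]$ from left to right. Start a new piece at $t$ whenever $(s,t]$ is a kink for some $s$ in the current piece. These kinks are disjoint, so there are at most $\nu+1$ pieces. Cutting also at the epoch boundaries leaves $N\le\nu+1+y$ pieces. No piece contains both endpoints of a kink.

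Let $Q$ be a piece in a good epoch. Consider two hits of receiver $i$, at scans $s,t\in Q$, in the same $b$-adic interval of length $b^{h+1}>\ell$. By (8) and (G1),

$$|Y_{t,i}-Y_{s,i}|\le\|u_i\|_1\,b^{-1/2}\sqrt{b^{h+1}}+2\le b^{h/2}\log\lambda.$$

By (G2), such hits occupy at most $\sqrt b\log^3\lambda$ children of that interval. Iterate this bound over at most $4J+1$ levels. In a $b$-adic interval of length $\ell'\in[\ell,L]$, the hits of receiver $i$ in $Q$ then occupy at most $\sqrt{\ell'/\ell}\,(\log\lambda)^{12J+3}$ blocks.

The piece $Q$ is covered by at most two $b$-adic intervals of its epoch, with $\ell\le\ell'\le\max\{\ell,b|Q|\}$. Put $\Xi=2M(\log\lambda)^{12J+3}$. Summing over receivers and pieces, and using the Cauchy–Schwarz inequality, the required number of blocks is at most

$$\Xi\big(N+\sqrt{bNn/\ell}\big).$$

It is also at most $2n/\ell$. Use the first bound if $N\le n/\ell$, and the second otherwise. In both cases the number is at most

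$$2\Xi\sqrt{bNn/\ell}\le2\Xi\,b\lambda^{-1}\sqrt{Nn}\le b^{3/2}\lambda^{-1}\sqrt{n(\nu+1+y)}.\qquad∎$$

### A.4. Proof of Proposition 1

The statistic (2) cannot decrease when measurements are added. Every admissible process reports all $Y_a$ with $U_a\le p$. Hence any rule that thresholds $\Lambda_n$, or $\max_{t\le n}\Lambda_t$, has its smallest confirmation probability under $\mathbb P_p$. Since $\mathbb P_p$ is itself admissible, part (a) follows from the Neyman–Pearson lemma.

The lower bound in (b) follows from (A.4), because $\log(1/(8\alpha))\ge\frac12\log(1/\alpha)$ for $\alpha\le1/64$.

For the upper bound, we first construct a test that uses receiver 1 only. Let $w\ge1$ and $\gamma\ge1$ be constants, to be chosen in that order. Divide time into $N=\lceil\log(4/\alpha)\rceil$ stages of $T=\lceil\gamma\lambda^2\rceil$ scans, and put $n=NT$.

A *corridor* is an integer sequence $x_1,\dots,x_N$ with $\sum_r|x_r-x_{r-1}|\le wN$, where $x_0=0$. In stage $r$ it covers the Doppler interval $[(x_r-w)\sqrt T,(x_r+w)\sqrt T]$. Its clutter count is Poisson with mean $\mu=2w\lambda n\sqrt T$. Let $\mathcal F$ be the event that some corridor contains at least $\mu+pn/4$ measurements.

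Under $\mathbb P_p$, consider the sequence $x_r=\lfloor u_1^\intercal V_{(r-1)T+1}/\sqrt T\rfloor$. The means of $|x_r-x_{r-1}|$, and of $|Y_{t,1}/\sqrt T-x_r|$ for $t$ in stage $r$, are bounded by a constant depending only on the model parameters. By Markov's inequality we can fix $w$ so that, with probability at least $0.9$, this sequence is a corridor covering at least $n/2$ of the $Y_{t,1}$.

Condition on the trajectory and on the $Y_{t,1}$, and suppose this occurs. For large $\lambda$, at least $pn/3$ of the covered measurements are reported, except with probability at most $0.05$. By Chebyshev's inequality, the clutter count is at least $\mu-pn/12$, except with probability at most $288w/(p^2\sqrt\gamma)$. Thus $\mathbb P_p(\mathcal F)\ge3/4$ when $\gamma$ is large.

A Poisson variable of mean $\mu$ is at least $\mu+s$ with probability at most $e^{-s^2/(4\mu)}$, for $0\le s\le\mu$. Counting corridors by (12),

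$$\mathbb P_0(\mathcal F)\le\big(2e(1+w)\big)^N\exp\Big(-\frac{p^2\sqrt\gamma\,N}{128w}\Big)\le e^{-N}\le\frac\alpha4$$

when $\gamma$ is large. Consequently,

$$\mathbb P_p(\Lambda_n<1/\alpha)\le\mathbb P_p(\mathcal F^c)+\alpha^{-1}\mathbb P_0(\mathcal F)\le\frac12.$$

Under $\mathbb P_0$, $\Lambda_t$ is a non-negative martingale of mean one, so it ever reaches $1/\alpha$ with probability at most $\alpha$. The stated rule is therefore $\alpha$-reliable with horizon $NT\le c_2\lambda^2\log(1/\alpha)$. ∎
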